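\documentclass{article}
\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}
\newenvironment{proof}{\noindent\textbf{Proof. }}{\hfill$\blacksquare$\bigskip}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{On the prices and caps of a common-pool resource that destroy cooperation among firms}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper we study when a cap on an essential common-pool resource, sold at a posted price, leaves firms with no stable way to cooperate. The firms share a concave technology with constant returns. The manager may use any unsubsidized mechanism that lets each coalition buy, at that price, what the others do not demand. For large industries with i.i.d.\ endowments of finite variance we give the answer, with probability tending to one, for almost every price and cap per firm. If the cap is above the total stand-alone demand and below the demand of the grand coalition, the core is empty under every such mechanism. Otherwise, an explicit rationing rule has a non-empty core under pessimistic expectations. In the limit, the area per firm of the set of destabilizing prices and caps is at least the gain per firm from cooperation. For linear technologies we also treat finite industries. In particular, at a given price, stability is attainable for all endowments and caps if and only if the demand for the resource is subadditive.
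\end{abstract}

\section{Introduction}

In this paper we ask when the regulation of a common-pool resource makes stable cooperation among firms impossible. The firms own private resources, share a technology and cannot produce without an input such as water or emission permits. A manager sells this input at a unit price $c$, up to a total of $r$ units. We call $(c,r)$ a policy. When the coalitions that have formed want more than $r$ units, the manager needs a mechanism to divide them. One may hope that a well-chosen mechanism will keep the firms together, except in contrived cases. We show that, for a broad class of mechanisms, this hope fails in large industries whenever cooperation is profitable.

Owen (1975) proved that linear production games have a non-empty core, and that under replication the core shrinks to the allocations given by shadow prices. Guti\'errez et al.\ (2016a) added the common-pool resource and observed that the resulting games have externalities. They proved that the core of their pessimistic game is non-empty if the cap covers the demand $d_N$ of the grand coalition, and also if it does not exceed the sum of the stand-alone demands $d_i$. The remaining caps form what we call the \emph{window},
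\begin{equation}
\sum_{i\in N}d_i<r<d_N. \label{window}
\end{equation}
For these they gave examples of both empty and non-empty cores. They proposed to continue the analysis with non-cooperative requests, bankruptcy rules or auctions. Requests are studied in Guti\'errez et al.\ (2016b). Bankruptcy rules are studied in Guti\'errez et al.\ (2018), where the constrained equal awards rule yields stable allocations under conditions on the demands. To our knowledge, this line of work provides sufficient conditions and isolated counterexamples, but no characterization.

We treat these approaches together. A mechanism is admissible if it pays no subsidies and leaves each coalition at least as well off as if it bought, at the posted price, what the others do not demand. A policy is destabilizing if the core is empty under every admissible mechanism, even when deviating coalitions expect the worst.

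Our main result concerns $n$ firms whose endowments are drawn independently from any distribution with finite variance and positive mean. The technology may be any continuous concave one with constant returns in which the common-pool resource and some private input are needed. For almost every price and cap per firm, with probability tending to one, the policy is destabilizing if and only if (\ref{window}) holds (Theorem \ref{law}). Thus the two sufficient conditions of Guti\'errez et al.\ (2016a) become, together, necessary. It follows that, for every $c_0>0$,
\begin{equation*}
\text{area}\{\text{destabilizing }(c,r):c\geq c_0\}\ \geq\ \text{gain from cooperation at price }c_0,
\end{equation*}
up to an error that is $o(n)$ in probability, where the gain is computed without a cap (Theorem \ref{area}). For linear technologies we also describe the whole pessimistic core of a large industry under a binding cap. It is the set of awards of a bankruptcy problem (Theorem \ref{exact}).

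For linear technologies we prove three further results, which need neither randomness nor a limit. First, if a finite industry gains from cooperation, and at no price does the whole gain depend on one firm, then it has an open set of destabilizing policies (Theorem \ref{finite}). Second, at a fixed price, stability is attainable for all endowments and caps if and only if demand is subadditive. This remains true if the mechanism is only required to pay no subsidies and to serve all demands at the posted price when they fit under the cap (Theorem \ref{tech}). Third, recognizing a destabilizing policy in a given finite industry is $\Sigma_2^p$-complete (Theorem \ref{hard}).

That externalities can empty the core is known from the examples of Shapley and Shubik (1969b), Starrett (1973) and Aivazian and Callen (1981). In the fishery model of Funaki and Yamato (1999) the answer depends on what deviators expect, and pessimism restores stability. Here the failure survives pessimism and the choice of mechanism, and we can measure the set of policies on which it occurs. Our comparison of total profit with the sum of marginal contributions follows the idea of the no-surplus condition of Ostroy (1980). The passage from demands to gains is Hotelling's lemma.

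The rest of the paper has five sections. Section 2 recalls the notions we use. Section 3 presents the model and the admissible mechanisms. Section 4 deals with large industries and Section 5 with finite ones. Section 6 contains some final comments.

\section{Preliminaries}

A game in characteristic function form is a pair $(N,v)$, with $N=\{1,\ldots,n\}$, $v:2^N\to\R$ and $v(\varnothing)=0$. We write $x(S)=\sum_{i\in S}x_i$, and $N\setminus i$ for $N\setminus\{i\}$. The core is
\begin{equation*}
C(v)=\{x\in\R^N: x(N)=v(N),\ x(S)\geq v(S)\text{ for all }S\subseteq N\}.
\end{equation*}
Each $x\in C(v)$ satisfies $x_i\leq v(N)-v(N\setminus i)$. Hence
\begin{equation}
C(v)\neq\varnothing\ \Longrightarrow\ v(N)\leq\sum_{i\in N}\big(v(N)-v(N\setminus i)\big). \label{marg}
\end{equation}
Throughout, homogeneous means positively homogeneous of degree one. If $f$ is concave and homogeneous on an orthant containing the vectors $e^i$, then $v(S)=f(\sum_{i\in S}e^i)$ is a market game. Such games are balanced, so their core is non-empty (Shapley and Shubik, 1969a).

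A game in partition function form (Thrall and Lucas, 1963) assigns a worth $V(S|P)$ to each coalition $S$ of each partition $P$ of $N$. Put $v^-(S)=\min_{P\ni S}V(S|P)$. Following Funaki and Yamato (1999) and Guti\'errez et al.\ (2016a), we take $C(V)=C(v^-)$ as its core. Any other expectation about the partition formed by the outsiders gives a subset of $C(V)$. Our emptiness results therefore apply to all those cores.

We use the following fact (Rockafellar, 1970, Theorem 24.5).

\begin{lemma}
\label{rock}Let $h_n$ be finite concave functions on an open convex subset of a Euclidean space, converging pointwise to a finite function $h$. If $h$ is differentiable at $\xi$, $\xi_n\to\xi$, and $g_n$ is a supergradient of $h_n$ at $\xi_n$, then $g_n\to\nabla h(\xi)$.
\end{lemma}

\section{Production situations with a common-pool resource}

An \emph{industry} is a finite set $N$ of firms with endowments $b^i\in\R^q_+$ of $q$ private resources. A coalition $S$ owns $b^S=\sum_{i\in S}b^i$. A \emph{technology} is a continuous, concave and homogeneous function $H:\R^{q+1}_+\to\R_+$ with $H(b,0)=H(0,z)=0$. Here $H(b,z)$ is the revenue obtained from the bundle $b$ and $z$ units of the common-pool resource. Such a function is superadditive, and hence non-decreasing. The technology is \emph{linear} if
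\begin{equation*}
H(b,z)=\max\left\{p\cdot x: Ax\leq\binom{b}{z},\ x\geq0\right\},
\end{equation*}
where $p$ is positive, $A$ is non-negative, the last row $a$ of $A$ is positive, and every product uses some private resource. This is the model of Guti\'errez et al.\ (2016a,b). Since the price will vary, we do not require every product to be profitable.

A \emph{shadow price} at a point $X$ is a supergradient $(y,\sigma)$ of $H$ at $X$. By homogeneity, this means that $H(b,z)\leq y\cdot b+\sigma z$ everywhere, with equality at $X$. For a linear technology, duality gives a finite set $Y$ with $H(b,z)=\min_{(y,\sigma)\in Y}(y\cdot b+\sigma z)$.

For a price $c>0$, the profits with and without a limit on purchases are
\begin{equation*}
F_c(b,z)=\max_{0\leq t\leq z}\{H(b,t)-ct\},\qquad G_c(b)=\max_{t\geq0}\{H(b,t)-ct\}.
\end{equation*}
The \emph{demand} $d_c(b)$ is the least maximizer in the second problem. When $c$ is clear we write $d_S=d_c(b^S)$, $d_i=d_c(b^i)$ and $d(P)=\sum_{S\in P}d_S$. The functions $F_c$ and $G_c$ are concave and homogeneous, hence superadditive, and $d_c$ is homogeneous. We have $F_c(b,z)=H(b,z)-cz$ for $z\leq d_c(b)$, and $F_c(b,z)=G_c(b)$ for $z\geq d_c(b)$. The \emph{gain from cooperation} of $S$ is
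\begin{equation*}
\gamma_c(S)=G_c(b^S)-\sum_{i\in S}G_c(b^i).
\end{equation*}
By superadditivity, $0\leq\gamma_c(S)\leq\gamma_c(N)$.

\begin{lemma}
\label{basic}Let $H$ be a technology and $c>0$.
\begin{enumerate}
\item[(a)] There is $K_c$ such that, for all $b$ and $s\geq c$, the maximum defining $G_s(b)$ is attained and every maximizer is at most $K_c|b|$.
\item[(b)] The function $s\mapsto G_s(b)$ is convex, its right derivative is $-d_s(b)$, and $G_c(b)=\int_c^\infty d_s(b)\,ds$.
\item[(c)] $F_c(b,z)\leq G_s(b)+(s-c)z$ for $s\geq c$. If $(y,\sigma)$ is a shadow price at $X$ and $\sigma\geq c$, then $F_c(b,z)\leq y\cdot b+(\sigma-c)z$ everywhere, with equality at $X$.
\item[(d)] If $H$ is linear, $(0,\infty)$ splits into finitely many intervals on each of which $s\mapsto G_s(b)$ is affine for every $b$. Moreover, $d_c$ is continuous, it is linear on each of finitely many convex cones covering $\R^q_+$, and there is $\eta>0$ such that
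\begin{equation}
F_c(b,z)\leq G_c(b)-\eta\,(d_c(b)-z)\quad\text{for all }(b,z). \label{loss}
\end{equation}
\end{enumerate}
\end{lemma}

\begin{proof}
(a) Since $H(0,1)=0$, the number $H(b,t)-st=t\,(H(b/t,1)-s)$ is negative once $|b|/t$ is small enough.

(b) $G_s(b)$ is a maximum of affine functions of $s$, and its subgradients are the negatives of the maximizers. This gives the first two claims. As $s\to\infty$, we have $d_s(b)\leq H(b,d_s(b))/s\leq H(b,K_c|b|)/s\to0$. Thus $G_s(b)\leq H(b,d_s(b))\to0$, and the integral formula follows.

(c) For $t\leq z$, the number $H(b,t)-ct$ is at most $G_s(b)+(s-c)t$ and at most $y\cdot b+(\sigma-c)t$. Both bounds are non-decreasing in $t$. At $X$ the second is attained with $t=z$.

(d) We have $G_s(b)=\max\{(p-sa)\cdot x:A'x\leq b,\ x\geq0\}$, where $A'$ consists of the first $q$ rows of $A$. A basis of this program is dual feasible on an interval of prices that does not depend on $b$. Its primal feasibility does not depend on $s$. Between consecutive endpoints of these finitely many intervals an optimal basis remains optimal, which proves the first claim. By (b), there is then $\eta>0$ with $G_{c+\eta}=G_c-\eta d_c$. Both $G_c$ and $G_{c+\eta}$ are minima of finitely many linear functions, which gives the claims about $d_c$. Finally, (\ref{loss}) is (c) with $s=c+\eta$.
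\end{proof}

A \emph{policy} is a pair $(c,r)$ of positive numbers. Once it is fixed, a mechanism matters only through the partition function that it induces.

\begin{definition}
A partition function $V$ is admissible for $(c,r)$ if, for every partition $P$ and every $S\in P$,
\begin{align}
\sum_{T\in P}V(T|P)&\leq F_c(b^N,r), \tag{A1}\\
V(S|P)&\geq F_c\Big(b^S,\Big(r-\sum_{T\in P,\,T\neq S}d_T\Big)_+\Big). \tag{A2}
\end{align}
The policy is destabilizing if $C(V)=\varnothing$ for every admissible $V$.
\end{definition}

By superadditivity, (A1) holds whenever the manager respects the cap and charges at least $c$ per unit. Condition (A2) holds in the following three cases.

\begin{itemize}
\item \emph{Non-wasteful rationing.} Here $V(S|P)=F_c(b^S,z_S)$, with $0\leq z_S\leq d_S$ and $\sum_{S\in P}z_S=\min\{r,d(P)\}$. Then $z_S\geq\min\{d_S,r-\sum_{T\neq S}d_T\}$. This covers every bankruptcy rule.
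\item \emph{Requests.} In the game of Guti\'errez et al.\ (2016b), each coalition requests at most its demand, and nobody is served if the total exceeds $r$. A coalition can always limit its request to what the others do not demand. So every pure Nash equilibrium satisfies (A2).
\item \emph{The Vickrey auction} with reserve price $c$ and truthful bids. A coalition earns the increase in maximal total profit due to its presence. In its absence the others need no more than their demands, so this increase is at least the right-hand side of (A2).
\end{itemize}

The optimistic and pessimistic games of Guti\'errez et al.\ (2016a) are
\begin{equation*}
v^{opt}(S)=F_c(b^S,r),\qquad v^{pes}(S)=\min_{P\ni S}F_c\Big(b^S,\Big(r-\sum_{T\in P,\,T\neq S}d_T\Big)_+\Big).
\end{equation*}

\begin{proposition}
\label{pes}Every admissible $V$ satisfies $C(V)\subseteq C(v^{pes})$. A policy is destabilizing if and only if $C(v^{pes})=\varnothing$.
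\end{proposition}

\begin{proof}
An admissible $V$ has $v^-\geq v^{pes}$ and $v^-(N)=v^{pes}(N)$, which gives the inclusion. The right-hand side of (A2) is itself admissible, because it is bounded above by any non-wasteful rationing. Its core is $C(v^{pes})$.
\end{proof}

Put $u_i=rd_i/\sum_jd_j$, or $u_i=r/n$ if all the $d_j$ vanish. The \emph{grandfathering rule} first gives each $S\in P$ the amount $\min\{d_S,u(S)\}$. It then completes these amounts to a non-wasteful rationing in any fixed way. The next result adapts the existence theorems of Guti\'errez et al.\ (2016a) to this rule.

\begin{proposition}
\label{out}If (\ref{window}) fails, the grandfathering rule has a non-empty core.
\end{proposition}

\begin{proof}
If $r\geq d_N$, the market game $S\mapsto G_c(b^S)$ is at least $v^-$ and agrees with it at $N$. If $r\leq\sum_id_i$, then $u_i\leq d_i$. When the outsiders of $S$ stay alone, each receives at least $u_i$, so $S$ receives at most $u(S)$. Hence the market game $S\mapsto F_c(b^S,u(S))$ is at least $v^-$ and agrees with it at $N$. In both cases the core of the market game is contained in $C(v^-)$.
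\end{proof}

\section{Large industries}

In this section $b^1,b^2,\ldots$ are independent copies of a random vector $b\in\R^q_+$ with $\E|b|^2<\infty$, and all coordinates of $\mu=\E b$ are positive. The industry consists of the first $n$ firms and the cap is $r=n\rho$. An event holds \emph{with high probability} if its probability tends to one as $n\to\infty$. The demands per firm, without and with cooperation, are
\begin{equation*}
D^{ind}(c)=\E\,d_c(b),\qquad D^{coop}(c)=d_c(\mu).
\end{equation*}

We call $(c,\rho)\in(0,\infty)^2$ \emph{regular} if $H(\mu,\cdot)$ is differentiable at $\rho$, $d_c$ is continuous at $\mu$, and $\rho$ differs from $D^{ind}(c)$ and $D^{coop}(c)$. Almost every pair is regular. Indeed, the first condition excludes countably many $\rho$. The second holds whenever the maximizer defining $G_c(\mu)$ is unique. This is so wherever the convex function $s\mapsto G_s(\mu)$ is differentiable, hence for all but countably many $c$. The third condition excludes two graphs. For a linear technology, each price has only finitely many non-regular values of $\rho$.

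\subsection{The destabilizing policies}

We first show that no single firm has an appreciable effect on shadow prices. This would be immediate if $H$ were differentiable at $(\mu,\rho)$. However, $\mu$ may lie on a kink of $H$ for a whole interval of caps, as in a glove market with equally likely sides. The idea is that sampling moves the industry a distance of order $\sqrt n$ from such a kink, while every firm is smaller than that. Let $L$ be the linear span of the support of $b$.

\begin{lemma}
\label{taking}Suppose that $H(\mu,\cdot)$ has derivative $\sigma$ at $\rho>0$. Let $K,\varepsilon>0$ and $M_n=\max_{i\leq n}|b^i|$, and let $B_n$ be the set of points of $L\times\R$ within distance $KM_n$ of $(b^N,n\rho)$. With high probability, $B_n$ lies in the open positive orthant, and any shadow prices $(y,\tau)$ and $(y',\tau')$ at points of $B_n$ satisfy
\begin{equation*}
|\tau-\sigma|\leq\varepsilon\qquad\text{and}\qquad|(y-y')\cdot e|\leq\varepsilon|e|\ \text{ for all }e\in L.
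\end{equation*}
\end{lemma}

\begin{proof}
Let $X_0=(\mu,\rho)$ and let $\Delta$ be the compact set of shadow prices at $X_0$. Each $(y,\tau)\in\Delta$ has $\tau=\sigma$ and $y\cdot\mu=\kappa$, where $\kappa=H(X_0)-\sigma\rho$. On $L\times\R$ consider the concave functions
\begin{equation*}
h_n(\xi)=\sqrt n\,\big(H(X_0+\xi/\sqrt n)-H(X_0)\big).
\end{equation*}
They are defined on any given bounded set for large $n$. They converge pointwise to the directional derivative
\begin{equation*}
h(e,\zeta)=h_0(e)+\sigma\zeta,\qquad h_0(e)=\min_{(y,\sigma)\in\Delta}y\cdot e.
\end{equation*}
Let $L_0$ be the span of the support of $b-\mu$, so that $L=L_0+\R\mu$. The restriction of $h_0$ to $L_0$ is concave, so it is differentiable at almost every $Z\in L_0$. Since $h_0(e+t\mu)=h_0(e)+t\kappa$, the function $h$ on $L\times\R$ is differentiable at $(Z,0)$ for every such $Z$. If $L_0=\{0\}$, this holds at $Z=0$.

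By the central limit theorem, $Z_n=(b^N-n\mu)/\sqrt n$ converges in law to a Gaussian vector $Z$ that is non-degenerate on $L_0$. Also $M_n/\sqrt n\to0$ in probability, because $\E|b|^2<\infty$. The event in the statement depends only on $(Z_n,M_n)$. By Skorokhod's representation theorem we may therefore assume that $(Z_n,M_n/\sqrt n)\to(Z,0)$ almost surely.

Fix an outcome for which this convergence holds and $h$ is differentiable at $(Z,0)$. Any sequence of points, one from each $B_n$, can be written as $n(X_0+\xi_n/\sqrt n)$ with $\xi_n\in L\times\R$ and $\xi_n\to(Z,0)$. These points are eventually positive. By homogeneity, a shadow price at the $n$th point is one at $X_0+\xi_n/\sqrt n$. Its orthogonal projection on $L\times\R$ is then a supergradient of $h_n$ at $\xi_n$. By Lemma \ref{rock}, the projections converge to $\nabla h(Z,0)$, whose last coordinate is $\sigma$. As the points and the shadow prices were arbitrary, the convergence is uniform. Thus, almost surely, the event holds for all large $n$.
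\end{proof}

\begin{theorem}
\label{law}Let $H$ be any technology, let $(c,\rho)$ be regular and let $r=n\rho$.
\begin{enumerate}
\item[(a)] If $D^{ind}(c)<\rho<D^{coop}(c)$, then with high probability the policy $(c,r)$ is destabilizing.
\item[(b)] Otherwise, with high probability the grandfathering rule has a non-empty core.
\item[(c)] With high probability, $C(v^{opt})$ is empty if $\rho<D^{coop}(c)$ and non-empty if $\rho>D^{coop}(c)$.
\end{enumerate}
\end{theorem}

\begin{proof}
By the law of large numbers and regularity, almost surely $\frac1n\sum_id_i\to D^{ind}(c)$ and $\frac1nd_N=d_c(b^N/n)\to D^{coop}(c)$. Hence (b) follows from Proposition \ref{out}.

For (a), let $\sigma$ be the derivative of $H(\mu,\cdot)$ at $\rho$. Since $\rho<d_c(\mu)$, concavity gives $\sigma>c$. Apply Lemma \ref{taking} with $K=1+K_c$ and $\varepsilon<\sigma-c$. Then $B_n$ contains $X=(b^N,r)$ and all the points $X^i=X-(b^i,d_i)$. Let $(y,\tau)$ and $(y^i,\tau_i)$ be shadow prices at $X$ and $X^i$. As $\tau,\tau_i>c$, Lemma \ref{basic}(c) gives
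\begin{align*}
v^{pes}(N)&=H(X)-cr=y\cdot b^N+(\tau-c)r,\\
v^{pes}(N\setminus i)&=H(X^i)-c(r-d_i).
\end{align*}
Here we used that only one partition contains $N\setminus i$. The supergradient inequality at $X^i$ gives $H(X)-H(X^i)\leq y^i\cdot b^i+\tau_id_i$. Therefore
\begin{equation*}
v^{pes}(N)-v^{pes}(N\setminus i)\leq y\cdot b^i+(\tau-c)d_i+\varepsilon(|b^i|+2d_i).
\end{equation*}
If $C(v^{pes})\neq\varnothing$, summing over $i$ and using (\ref{marg}) yields
\begin{equation}
(\tau-c)\Big(\rho-\frac1n\sum_id_i\Big)\leq\frac{\varepsilon}{n}\sum_i(|b^i|+2d_i). \label{rent}
\end{equation}
Choose $\varepsilon$ so small that
\begin{equation*}
(\sigma-c-\varepsilon)\big(\rho-D^{ind}(c)\big)>\varepsilon\big(\E|b|+2D^{ind}(c)\big).
\end{equation*}
Then (\ref{rent}) fails with high probability, and Proposition \ref{pes} gives (a).

For (c), if $\rho<D^{coop}(c)$, the same argument applies to $v^{opt}$ with every $d_i$, and $D^{ind}(c)$, replaced by $0$. If $\rho>D^{coop}(c)$, then $r\geq d_N$ with high probability. In that case $C(v^{opt})$ contains the core of the market game $S\mapsto G_c(b^S)$.
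\end{proof}

Inequality (\ref{rent}) explains the result. Each unit of the resource carries a rent $\tau-c$. A firm can defend the rent only on the $d_i$ units that it would use if it were expelled. In the window some rent is left that nobody can defend, and the other firms gain by expelling any firm that receives part of it.

The next theorem measures the set of policies on which this happens. Fix $c_0>0$, and let
\begin{align*}
U_n&=\{(c,\rho):c\geq c_0,\ (c,n\rho)\text{ is destabilizing}\},\\
W&=\{(c,\rho):c\geq c_0,\ D^{ind}(c)<\rho<D^{coop}(c)\}.
\end{align*}

\begin{theorem}
\label{area}For any technology, the area of the symmetric difference of $U_n$ and $W$ tends to zero in probability. Moreover,
\begin{equation}
\mathrm{area}(W)=\int_{c_0}^\infty\big(D^{coop}(c)-D^{ind}(c)\big)_+\,dc\ \geq\ G_{c_0}(\mu)-\E\,G_{c_0}(b), \label{areaeq}
\end{equation}
and the right-hand side is the almost sure limit of the gain per firm, $\gamma_{c_0}(N)/n$.
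\end{theorem}

\begin{proof}
By Lemma \ref{basic}(b), $d_c(b)$ is a Borel function of $(c,b)$. Hence emptiness of $C(v^{pes})$ is a Borel condition on the policy and the endowments. Let $\rho_1=K_{c_0}(|\mu|+1)$ and $c_1>c_0$. By Theorem \ref{law}, Fubini's theorem and bounded convergence, the expected area of the symmetric difference inside the box $[c_0,c_1]\times(0,\rho_1]$ tends to zero.

By Proposition \ref{out}, $U_n$ lies below the graph of $c\mapsto d_c(b^N/n)$. The set $W$ lies below the graph of $c\mapsto d_c(\mu)$. With high probability neither graph exceeds $\rho_1$. By Lemma \ref{basic}(b), the area of $U_n\cup W$ outside the box is then at most $G_{c_1}(b^N/n)+G_{c_1}(\mu)$. This converges almost surely to $2G_{c_1}(\mu)$, which is arbitrarily small for large $c_1$. The first claim follows.

By Lemma \ref{basic}(b) and Tonelli's theorem, the integral of $D^{coop}-D^{ind}$ over $[c_0,\infty)$ equals $G_{c_0}(\mu)-\E\,G_{c_0}(b)$. This gives (\ref{areaeq}). The last claim is the law of large numbers.
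\end{proof}

\begin{example}
Let $H(b,z)=f(w(b),z)$, where $f$ is a technology with one private resource and $w\geq0$ is continuous, concave and homogeneous, with $w(\mu)>0$. Cobb--Douglas technologies and linear technologies with one product have this form. Both $d_c(b)$ and $G_c(b)$ are proportional to $w(b)$. Hence $D^{ind}=\theta D^{coop}$, where $\theta=\E\,w(b)/w(\mu)\leq1$, and (\ref{areaeq}) holds with equality. The number $1-\theta$ is the share of uncapped profit that is due to cooperation. In the limit, a regular binding cap is destabilizing exactly when it cuts the use of the resource by less than this share. If no firm can produce alone, every regular binding cap is destabilizing.
\end{example}

\subsection{The linear case}

For linear technologies the same argument determines the whole core.

\begin{theorem}
\label{exact}Let $H$ be linear, let $(c,\rho)$ be regular with $\rho<D^{coop}(c)$, and let $r=n\rho$. With high probability there is a shadow price $(y,\sigma)$ at $(b^N,r)$ such that
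\begin{equation*}
C(v^{pes})=\{x\in\R^N:x(N)=v^{pes}(N),\ 0\leq x_i\leq m_i\text{ for all }i\},
\end{equation*}
where $m_i=y\cdot b^i+(\sigma-c)d_i$.
\end{theorem}

\begin{proof}
Take $\sigma$, $X$ and $X^i$ as in the proof of Theorem \ref{law}, and choose all shadow prices in the finite set $Y$. For small enough $\varepsilon$, Lemma \ref{taking} forces $\tau=\tau_i=\sigma$ and $y^i\cdot e=y\cdot e$ for $e\in L$. Hence $v^{pes}(N)-v^{pes}(N\setminus i)=m_i$. Since $v^{pes}\geq0$, the core is contained in the stated set.

Conversely, let $x$ belong to that set, let $S\subseteq N$ and put $z=r-\sum_{i\notin S}d_i$. If $z\leq0$, then $v^{pes}(S)=0\leq x(S)$. If $z>0$, Lemma \ref{basic}(c) gives
\begin{equation*}
v^{pes}(S)\leq F_c(b^S,z)\leq y\cdot b^S+(\sigma-c)z=v^{pes}(N)-m(N\setminus S)\leq x(S).
\end{equation*}
Thus $x$ is in the core.
\end{proof}

The core is therefore the set of awards of a bankruptcy problem (O'Neill, 1982) with estate $v^{pes}(N)$ and claims $m_i$. It is empty when the claims fall short of the estate.

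The coalitions $N\setminus i$ may gain little by deviating. The next result shows that, when shadow prices are unique, the instability grows in proportion to the industry.

\begin{proposition}
Let $H$ be linear and differentiable at $(\mu,\rho)$, let $D^{ind}(c)<\rho<D^{coop}(c)$ and let $r=n\rho$. There is $\delta>0$ such that, with high probability, every $x$ with $x(N)=v^{pes}(N)$ leaves some coalition $S$ with $v^{pes}(S)-x(S)\geq\delta n$.
\end{proposition}

\begin{proof}
The function $H$ is linear near $(\mu,\rho)$, with gradient $(y,\sigma)$ and $\sigma>c$. Assign each firm to one of the cones of Lemma \ref{basic}(d) that contains its endowment. Group the firms by their cone and by the residue of their index modulo a fixed integer $l$. The number $k$ of non-empty groups is bounded independently of $n$. Every partition of a group $T$ has total demand $\sum_{i\in T}d_i$.

For each residue class, $\frac1n\sum|b^i|$ converges to $\E|b|/l$. Thus, if $l$ is large, with high probability $\frac1n(b^N,r)$ and all the points $\frac1n(b^{N\setminus T},r-\sum_{i\in T}d_i)$ lie in the neighbourhood where $H$ is linear. Then
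\begin{equation*}
v^{pes}(N\setminus T)=v^{pes}(N)-y\cdot b^T-(\sigma-c)\sum_{i\in T}d_i.
\end{equation*}
Summing over the groups gives
\begin{equation*}
\sum_T\big(v^{pes}(N\setminus T)-x(N\setminus T)\big)=(\sigma-c)\Big(r-\sum_{i\in N}d_i\Big).
\end{equation*}
The right-hand side, divided by $n$, has a positive limit. One of the $k$ terms on the left is at least $1/k$ of it.
\end{proof}

\section{Finite industries with linear technologies}

We now drop the sampling assumption. Say that firm $i$ is \emph{indispensable} at price $c$ if $\gamma_c(N)>0$ and $\gamma_c(N\setminus i)=0$.

\begin{theorem}
\label{finite}Let $H$ be linear and $c_0>0$. Consider an industry in which no firm is indispensable at any price $c\geq c_0$. Then there is a destabilizing policy with price at least $c_0$ if and only if $\gamma_c(N)>0$ for some $c\geq c_0$. In that case these policies contain an open rectangle.
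\end{theorem}

\begin{proof}
If $\gamma_c(N)=0$ for all $c\geq c_0$, taking right derivatives gives $d_N=\sum_id_i$ at all these prices. The window is empty and Proposition \ref{out} applies.

Suppose that $\gamma_{c_1}(N)>0$, with $c_1\geq c_0$. No product is profitable at high prices, so there is a least $s>c_1$ with $\gamma_s(N)=0$. Then $\gamma_s(S)=0$ for every $S$. By Lemma \ref{basic}(d) there is an interval $I=(c_2,s)$, with $c_1\leq c_2<s$, on which each demand $d_S$ is constant and
\begin{equation*}
G_c(b^S)=G_s(b^S)+(s-c)d_S,\qquad\gamma_c(S)=(s-c)\Big(d_S-\sum_{j\in S}d_j\Big).
\end{equation*}
On $I$ we have $\gamma_c(N)>0$, and no firm is indispensable. Therefore
\begin{equation*}
\delta_0=\min_{i\in N}\Big(d_{N\setminus i}-\sum_{j\neq i}d_j\Big)>0.
\end{equation*}
Take $c\in I$ and $r=\sum_jd_j+\delta$, with $0<\delta<\delta_0$. For each $i$ consider the concave function
\begin{equation*}
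z\mapsto F_c(b^{N\setminus i},z)-G_s(b^{N\setminus i})-(s-c)z.
\end{equation*}
It vanishes at $z=d_{N\setminus i}$. It is non-negative at $z=\sum_{j\neq i}d_j$, because $F_c$ is superadditive and $\gamma_s(N\setminus i)=0$. So it is non-negative at the intermediate point $r-d_i$. Summing over $i$, and using again that $\gamma_s$ vanishes,
\begin{align*}
\sum_iv^{pes}(N\setminus i)&\geq\sum_i\big(G_s(b^{N\setminus i})+(s-c)(r-d_i)\big)\\
&=(n-1)\big(G_s(b^N)+(s-c)r\big)+(s-c)\delta.
\end{align*}
By Lemma \ref{basic}(c) this exceeds $(n-1)v^{pes}(N)$. Hence $C(v^{pes})=\varnothing$ by (\ref{marg}).
\end{proof}

\begin{remark}
No firm is ever indispensable if each endowment lies in the convex cone generated by the others, for instance if every firm has a twin. To see this, suppose that $\gamma_c(N\setminus i)=0$, and let $y$ be an optimal dual solution for $G_c(b^{N\setminus i})$. Then $G_c(b)\leq y\cdot b$ for all $b$, with equality at each $b^j$, $j\neq i$. The equality set is a convex cone. It therefore contains $b^i$ and $b^N$, so $\gamma_c(N)=0$.
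\end{remark}

Next we fix the price and ask for which technologies Owen's existence theorem survives the cap. Statement (d) below drops (A2) whenever the resource is scarce, so that the manager may then impose arbitrary penalties or surcharges.

\begin{theorem}
\label{tech}For a linear technology and a price $c>0$, the following statements are equivalent.
\begin{enumerate}
\item[(a)] $d_c(b+b')\leq d_c(b)+d_c(b')$ for all $b,b'\in\R^q_+$.
\item[(b)] For every industry and cap, the grandfathering rule has a non-empty core.
\item[(c)] For every industry and cap, $C(v^{pes})\neq\varnothing$.
\item[(d)] For every industry and cap, some $V$ with a non-empty core satisfies (A1) and has $V(S|P)=G_c(b^S)$ whenever $d(P)\leq r$.
\end{enumerate}
\end{theorem}

\begin{proof}
Under (a) the window is always empty, so (b) follows from Proposition \ref{out}. Proposition \ref{pes} shows that (b) implies (c). To obtain (d) from (c), take as $V$ the right-hand side of (A2).

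Suppose that (a) fails for $b$ and $b'$. We construct a glove market inside the technology. On the segment from $b$ to $b'$, both $d_c$ and $G_c$ are continuous and piecewise affine, and $d_c$ is not convex. So the slope of $d_c$ strictly decreases at some interior point $e$ of the segment. Choose distinct points $e^+$ and $e^-$ on the segment, with midpoint $e$, such that both functions are affine between $e$ and each of them. Put
\begin{align*}
\alpha&=G_c(e^++e^-)-G_c(e^+)-G_c(e^-)\geq0,\\
\beta&=d_c(e^++e^-)-d_c(e^+)-d_c(e^-)>0.
\end{align*}
Say that a coalition has composition $(k,l)$ if it has $k$ firms with endowment $e^+$ and $l$ firms with endowment $e^-$. By homogeneity, such a coalition $S$ satisfies
\begin{equation*}
\gamma_c(S)=\alpha\min\{k,l\},\qquad d_S=\sum_{i\in S}d_i+\beta\min\{k,l\}.
\end{equation*}

Let $N$ have composition $(2m,m)$, with $m\geq2$, and let $r=d_N-\beta$. If $S$ has composition $(2m,m-1)$ or $(m-1,m)$, its outsiders are all of one type. Hence $d(P)=r$ for every partition $P$ containing $S$, and $v^-(S)=G_c(b^S)$ for any $V$ as in (d).

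Let $x\in C(V)$ and $t_i=x_i-G_c(b^i)$. Let $t^+$ and $t^-$ be the averages of $t_i$ over the two types. Averaging the core constraints over the coalitions of each of the two compositions gives
\begin{equation*}
2mt^++(m-1)t^-\geq\alpha(m-1),\qquad(m-1)t^++mt^-\geq\alpha(m-1).
\end{equation*}
Multiply these by $m+1$ and $2$, respectively, and add them. With $Q=m^2+2m-1$, the result is $Q(2t^++t^-)\geq\alpha(Q-2)$. Thus
\begin{equation*}
t(N)=m(2t^++t^-)\geq\alpha m-2\alpha/m.
\end{equation*}
On the other hand, (A1) and (\ref{loss}) give $t(N)\leq\alpha m-\eta\beta$. For $m>2\alpha/(\eta\beta)$ this is a contradiction, so (d) fails.
\end{proof}

\begin{corollary}
Let $H$ be linear and suppose that $G_{c_0}(b+b')>G_{c_0}(b)+G_{c_0}(b')$ for some $b,b'$. Then statements (a)--(d) fail on an interval of prices above $c_0$.
\end{corollary}

\begin{proof}
By Lemma \ref{basic}, $c\mapsto d_c(b+b')-d_c(b)-d_c(b')$ is a step function with a positive integral over $[c_0,\infty)$.
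\end{proof}

\begin{example}
A good sells at price $5$. One unit can be made with one unit of labour and two permits, or with one unit of labour, one filter and one permit. Write $b_1$ for labour and $b_2$ for filters. For $c<5/2$, the demand $d_c(b)=2b_1-\min\{b_1,b_2\}$ is subadditive, and no cap is destabilizing in any industry. For $5/2\leq c<5$ only the clean process is used, and $d_c(b)=\min\{b_1,b_2\}$ is not subadditive. If each firm owns $(1,0)$ or $(0,1)$ with equal probability and $c_0=1$, then $W=[5/2,5)\times(0,1/2)$. Its area is $5/4$, while the gain per firm tends to $1/2$. So the inequality in (\ref{areaeq}) can be strict.
\end{example}

Condition (\ref{window}) requires computing only $n+1$ demands. Our last result shows that arbitrary finite industries admit no criterion that can be verified in polynomial time, even with a certificate, unless the polynomial hierarchy collapses. In contrast, emptiness of the core is in NP when coalition values can be computed in polynomial time (Greco et al., 2011).

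\begin{theorem}
\label{hard}Given a linear technology, an industry and a policy, all with rational data, it is $\Sigma_2^p$-complete to decide whether the policy is destabilizing. This holds even with four products and six private resources.
\end{theorem}

\begin{proof}
By linear programming duality, $C(v^{pes})=\varnothing$ if and only if some balanced family of at most $n$ coalitions, with rational weights $\lambda_S$ of polynomial size, has $\sum_S\lambda_Sv^{pes}(S)>v^{pes}(N)$. Each $v^{pes}(S)$ is the minimum over partitions of a number computable in polynomial time. Hence the problem is in $\Sigma_2^p$.

For hardness, consider $m$ items with positive integer weights, a positive integer $t$ and an integer $k\geq0$. Call a set of items \emph{free} if none of its subsets has weight $t$. It is $\Sigma_2^p$-complete to decide whether deleting at most $k$ items can leave a free set (Gr\"une and Wulf, 2025, Theorem 6). Doubling $t$ and all weights, we may assume $t\geq2$. Adding an item of weight $t$ and increasing $k$ by one, we may assume $k\geq1$. Adding items of weight $t+1$, we may assume $m\geq2k+2$. Put $\theta=m-k-1$, so that $m/2\leq\theta\leq m-2$. The question is whether there is a free set of $\theta+1$ items.

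\emph{The firms.} There are $n=m+3$ firms: the items, and firms $m+1$, $m+2$ and $m+3$. Define four additive set functions by the following values.
\begin{equation*}
\begin{array}{c|cccc}
 & \text{each item} & m+1 & m+2 & m+3\\ \hline
\ell_1 & 1 & 1 & -(m+1) & 1\\
\ell_2 & 1 & -(m+1) & 1 & 1\\
\ell_3 & -1/\theta & 1 & 1 & m/\theta-1\\
\ell_4 & 1/m & 0 & 0 & 0
\end{array}
\end{equation*}
Let $\omega=\min_j\ell_j$. Each $\ell_j(N)$ equals $1$, so $\omega(N\setminus T)=1-\max_j\ell_j(T)$. The table gives three properties.
\begin{enumerate}
\item[(i)] $\omega(N\setminus i)=0$ and $\omega(\{i\})\leq0$ for every $i$.
\item[(ii)] If $T\neq\varnothing$ and $\omega(N\setminus T)>0$, then $T$ consists of $m+1$, $m+2$ and more than $\theta$ items. Indeed, $\ell_1(T)<1$ and $\ell_2(T)<1$ force these two firms into $T$, and $\ell_3(T)<1$ gives the rest.
\item[(iii)] If $T$ consists of $m+1$, $m+2$ and exactly $\theta+1$ items, then $\omega(N\setminus T)\geq1/m$ and $\omega(T)\leq-1$.
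\end{enumerate}

\emph{The technology.} Let $\varepsilon=n^{-4}$, $c=1$ and $r=n^2+n\varepsilon$. For $j\leq4$, firm $i$ owns $n+\ell_j(\{i\})>0$ units of resource $j$. The first product uses one unit of each of these resources and one of the common-pool resource, and it has net profit $1$. A coalition $S$ has private resources for $f(S)=n|S|+\omega(S)$ units of it. The function $f$ is superadditive.

Each item owns its weight in resource $5$. Firm $m+1$ owns the only unit of resource $6$. Three further products each use one unit of resource $6$. Respectively, they use $t-1$, $t$ and $t+1$ units of resource $5$, and $\varepsilon$, $r$ and $\varepsilon$ units of the common-pool resource. Their selling prices are set so that their net profits are $3t-3$, $3t-1$ and $3t$, each multiplied by $\varepsilon/(3t)$. Together they contribute at most $\varepsilon$ to profit, so
\begin{equation}
\min\{f(S),z\}\leq F_c(b^S,z)\leq\min\{f(S),z\}+\varepsilon. \label{sandwich}
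\end{equation}
The polygonal line through $(0,0)$, $(t-1,3t-3)$, $(t,3t-1)$ and $(t+1,3t)$ has slopes $3$, $2$ and $1$. Consider an uncapped coalition that contains $m+1$. If its items weigh exactly $t$, every optimal plan makes one unit of the middle product. Otherwise, some optimal plan makes none. Thus $d_S\geq r$ in the first case, and $d_S\leq f(S)+\varepsilon$ in the second. If $m+1\notin S$, or if $S$ is a singleton, then $d_S=f(S)$.

\emph{Suppose that no set of $\theta+1$ items is free.} By (\ref{sandwich}), $v^{pes}(N)\geq r$. So the equal division $x$ has $x_i\geq n+\varepsilon$. Let $S$ be a non-empty proper coalition. If $\omega(S)\leq0$, then $v^{pes}(S)\leq n|S|+\varepsilon\leq x(S)$. If $\omega(S)>0$, then by (ii) the outsiders of $S$ contain a coalition with demand at least $r$, and $v^{pes}(S)=0$. Hence $x\in C(v^{pes})$.

\emph{Suppose that a set $J$ of $\theta+1$ items is free,} and let $x\in C(v^{pes})$. By (i) and (\ref{sandwich}), $v^{pes}(N\setminus i)\geq n(n-1)$ and $v^{pes}(N)\leq r+\varepsilon$. Hence $x_i\leq n+(n+1)\varepsilon$ for every $i$. Let $T=J\cup\{m+1,m+2\}$ and $S=N\setminus T$. Since $J$ is free, every partition of $T$ has total demand at most $f(T)+\varepsilon$. By (iii) this is at most $n|T|-1+\varepsilon$, so at least $n|S|+1$ units are left for $S$. By (iii) and (\ref{sandwich}),
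\begin{equation*}
v^{pes}(S)\geq n|S|+1/m>n|S|+n(n+1)\varepsilon\geq x(S),
\end{equation*}
a contradiction. By Proposition \ref{pes}, the policy is destabilizing exactly when a free set of $\theta+1$ items exists.
\end{proof}

\section{Concluding remarks}

In a large sampled industry, the destabilizing policies are those that lie above the stand-alone demand curve and below the cooperative one. The signed area between these curves is the gain from cooperation. A large industry with a positive gain per firm therefore has a set of policies of positive area on which no admissible rationing rule, request game or auction is stable.

The results also indicate what the manager can do. One option is to move the policy out of the window, by raising the price until the cap no longer binds or by lowering the cap to the total stand-alone demand. Another is to give up (A2). If firms hold fixed rights $u_i\geq0$, adding up to $r$, and keep them even when they cannot use them, then $F_c(b^S,u(S))$ is a market game and its core is never empty. The instability thus comes from releasing unused quota to other firms.

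We have not treated non-regular policies, several common-pool resources, or a price that depends on total demand. It also remains open which coalition structures form in the window, and how much profit is then lost.

\section*{References}
{\small
\begin{list}{}{\leftmargin=1.5em \itemindent=-1.5em \itemsep=0pt}
\item Aivazian VA, Callen JL (1981). The Coase theorem and the empty core. \emph{Journal of Law and Economics} 24, 175--181.
\item Funaki Y, Yamato T (1999). The core of an economy with a common pool resource: a partition function form approach. \emph{International Journal of Game Theory} 28, 157--171.
\item Greco G, Malizia E, Palopoli L, Scarcello F (2011). On the complexity of core, kernel, and bargaining set. \emph{Artificial Intelligence} 175, 1877--1910.
\item Gr\"une C, Wulf L (2025). The complexity of blocking all solutions. arXiv:2502.05348.
\item Guti\'errez E, Llorca N, S\'anchez-Soriano J, Mosquera MA (2016a). On the effects of a common-pool resource on cooperation among firms with linear technologies. arXiv:1602.00525.
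\item Guti\'errez E, Llorca N, S\'anchez-Soriano J, Mosquera MA (2016b). Equilibria in a competitive model arising from linear production situations with a common-pool resource. arXiv:1603.01062.
\item Guti\'errez E, Llorca N, S\'anchez-Soriano J, Mosquera MA (2018). Sustainable allocation of greenhouse gas emission permits for firms with Leontief technologies. \emph{European Journal of Operational Research} 269, 5--15.
\item O'Neill B (1982). A problem of rights arbitration from the Talmud. \emph{Mathematical Social Sciences} 2, 345--371.
\item Ostroy JM (1980). The no-surplus condition as a characterization of perfectly competitive equilibrium. \emph{Journal of Economic Theory} 22, 183--207.
\item Owen G (1975). On the core of linear production games. \emph{Mathematical Programming} 9, 358--370.
\item Rockafellar RT (1970). \emph{Convex Analysis}. Princeton University Press.
\item Shapley LS, Shubik M (1969a). On market games. \emph{Journal of Economic Theory} 1, 9--25.
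\item Shapley LS, Shubik M (1969b). On the core of an economic system with externalities. \emph{American Economic Review} 59, 678--684.
\item Starrett DA (1973). A note on externalities and the core. \emph{Econometrica} 41, 179--183.
\item Thrall RM, Lucas WF (1963). $n$-person games in partition function form. \emph{Naval Research Logistics Quarterly} 10, 281--298.
\end{list}}

\end{document}
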